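# Tight Bounds for Derandomizing Overparameterized Neural Network Classifiers under Non-convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang and Kolar train wide two-layer ReLU networks under $J$ non-convex constraints and return a random mixture of networks, which can be shrunk to $J+1$ members. We determine the cost of using fewer. We construct a problem with cross-entropy loss and $d$-dimensional spherical features that is solved by $J+1$ networks within distance $O(J)$ of the initialization. At large width, any mixture of $J$ networks needs distance $d^{\Omega(1/\epsilon^2)}$ to reach error $\epsilon$. The exponent is optimal: for Lipschitz losses and constraints and all regular data, a single network at distance $d^{O(1/\epsilon^2)}$ matches any mixture at bounded distance. Indicator constraints cost at most an additional factor $\log^2(1/\epsilon)$ in the exponent on our example. The obstruction comes from overparameterization itself. At radius $D$, it appears when the width passes $D^4$, up to factors polynomial in $d$.

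## 1 Introduction

Requirements on recall, coverage or fairness turn classification into an optimization problem with non-convex constraints. Lagrangian methods for such problems usually return a *stochastic classifier*, which stores several models and draws one at random for each prediction [1, 7]. Chen, Wang and Kolar [5] analyze this approach for two-layer ReLU networks of large width $m$ whose weights stay within distance $D$ of a random initialization. Using [7], they shrink the output to $J+1$ networks, where $J$ is the number of constraints. They argue that randomization is needed because a pure equilibrium may not exist, and they name memory and arbitrary treatment of individuals as its drawbacks.

There are reasons to expect that one network is enough. Their data have no atoms, so an unrestricted predictor gains nothing from randomization [9]. Their function class also becomes convex as $m\to\infty$. With a constant feature it grows into a universal kernel space as $D\to\infty$, and such spaces have no duality gap [14]. This paper asks how far the shrinking step can be improved if we accept an error $\epsilon$, enlarge $D$, and allow entirely new networks.

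We make three contributions. First, we show that removing even one of the $J+1$ networks can cost an error of order $\sqrt{\log d/\log(dD)}$. This is a constant for every radius polynomial in $d$, however wide the network. Second, we prove an upper bound of the same order for replacing a mixture by a single network. It holds for all regular data and needs no approximation or source condition. Third, we locate the width at which the obstruction appears. On our example one network is nearly optimal when $d^2\le m\le D^4/d^2$, and the lower bound applies when $m\ge d^5D^4$.

### 1.1 Related Work

**Randomization in constrained learning.** The bound $J+1$ is due to [7]. In [6], stochastic classifiers are made deterministic by hashing the input. The resulting predictor still uses all the models, and the lower bound in [6] comes from atoms in the data. Our upper bound starts from the same hashing idea, but must fit the result into one network.

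**Duality gaps.** The gap is bounded in [4] through the error of approximating a richer function class. The closest work is [14], which studies growing balls in a universal kernel space. It shows that a finite norm suffices to nearly minimize the Lagrangian, obtains polynomial rates under a source condition, and notes that such minimizers need not be feasible. In our example, constant functions nearly minimize the Lagrangian, yet a nearly feasible and nearly optimal function needs norm $d^{\Omega(1/\epsilon^2)}$. We know of no earlier matching bounds on the gap as a function of the radius.

**Kernels and polynomials.** Linearized networks in high dimension behave like low-degree polynomials, which yields lower bounds for learning a given target [11, 16]. Our problem has no fixed target, so we must rule out every function with a certain output distribution. The tool is related to Bourgain's tail bound [3] and its Gaussian version [12]. Those concern squared error, which a Lipschitz loss does not control. The $L^1$ bound of [8] gives order $1/n$ at degree $n$ for a general balanced function, whereas we need $1/\sqrt n$. Our proof combines random restrictions, as in [3], with the rotation argument of [8].

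### 1.2 Notations

We write $\sigma(s)=s_+=\max(s,0)$ and $\operatorname{clip}(s)=\max(-1,\min(1,s))$. The Euclidean and operator norms are both denoted by $\|\cdot\|$. For kernels, $\mathsf K_1\preceq\mathsf K_2$ means that the difference $\mathsf K_2-\mathsf K_1$ is positive semidefinite. Positive constants $c,C$ may change from line to line, and each statement says what they depend on. The dimension $d$ is always assumed larger than such a constant.

### 1.3 Organization

Section 2 gives the setting, the hard example and an informal theorem. Section 3 develops the tools and states the bounds. Section 4 concludes. Longer proofs are in the Appendix.

## 2 Problem Setup

### 2.1 Optimization Formulation

Following [5], let $\mathcal D_0,\dots,\mathcal D_K$ be distributions of a feature $x$ and a label $z\in\{-1,1\}$. For a model $y(\theta;x)$, put
$$r_k(\theta)=\mathbb E_{\mathcal D_k}\,h_k(y(\theta;x),z).$$
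The task is to minimize $r_0$ subject to $g_j(r_1,\dots,r_K)\le0$ for $j=1,\dots,J$, where each $g_j$ is convex, Lipschitz and nondecreasing.

A *mixture* $Q$ is a finitely supported distribution over parameters, and $r_k(Q)=\mathbb E_{\theta\sim Q}\,r_k(\theta)$.

**Assumption 1 (Regular data).** Features have the form $x=(u,1)/\sqrt2\in\mathbb R^d$ with $\|u\|=1$. There is a constant $A$ such that each feature distribution satisfies
$$\mathbb P(|e^\top x|\le s)\le A\sqrt d\,s\qquad\text{for all unit vectors }e\text{ and all }s>0.$$

The inequality is the regularity condition of [5, Section 3.3], with the dimension made explicit. The last coordinate gives each neuron a bias.

### 2.2 A Concrete Example

Fix $J\ge1$ and let $K=J$. All distributions $\mathcal D_k$ are the same. The vector $u$ is uniform on the sphere, and $z$ is independent of $u$ with $\mathbb P(z=1)=1/(1+\mathrm e)$. The loss is the cross-entropy $h_0(y,z)=\log(1+\mathrm e^{-zy})$. Its average over the label,
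$$\ell(y)=\log(1+\mathrm e^y)-\frac{y}{1+\mathrm e},$$
is strictly convex, 1-Lipschitz and minimized at $-1$.

Define levels $v_k=k-1$ and quotas $\alpha_k=k/(J+1)$ for $k=0,\dots,J$. For $k\ge1$ the constraint is $r_k\le\alpha_k$, where $h_k$ is either
$$\text{the indicator }\ \mathbf 1\{y\le v_k\}\qquad\text{or the ramp }\ \rho_k(y)=\min\{1,10(v_k-y)_+\}.$$

For $J=1$, the indicator version minimizes cross-entropy on imbalanced data subject to recall at least $1/2$. For larger $J$, it sets quotas for $J$ score thresholds.

We will see that the optimal value over all randomized predictors is $r^*=\frac1{J+1}\sum_{k=0}^J\ell(v_k)$. The error of a mixture is therefore defined as
$$\operatorname{err}(Q)=\max\Big\{r_0(Q)-r^*,\ \max_{1\le k\le J}\big(r_k(Q)-\alpha_k\big)\Big\}.$$

The example fits the framework of [5]. The $g_j$ are affine, as in their fairness example, and $\log_2(1+\mathrm e^{v_k-y})$ is a smooth convex surrogate for $h_k$. Assumption 1 holds with an absolute constant $A$. To see this, write $e=(e',e_d)$. If $\|e'\|\ge1/2$, then $e^\top x$ has density $O(\sqrt d)$. Otherwise $|e^\top x|>1/4$ always.

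### 2.3 Prediction Model: Two-layer Neural Network

The model and initialization are those of [5]:
$$y(\theta;x)=\frac1{\sqrt m}\sum_{i=1}^m b_i\,\sigma(a_i^\top x),\qquad b_i\sim\operatorname{Uniform}\{-1,1\},\quad a_i^0\sim\mathcal N(0,I_d/d).$$
All these variables are independent, and the signs $b_i$ stay fixed. The weights $\theta=(a_1,\dots,a_m)$ range over $\Theta_D=\{\theta:\|\theta-\theta^0\|\le D\}$.

**Assumption 2 (Overparameterization).** $1\le D\le\exp(d^{1/4})$ and $m\ge d^5D^4$.

The guarantees of [5] contain the term $D^{5/2}m^{-1/4}$, so they are informative only when $m\ge D^{10}$. For $D\ge d$ this implies our condition on $m$. Our bounds are expressed through
$$\epsilon_D=\sqrt{\frac{\log d}{\log(dD)}},$$
which lies in $[d^{-1/8},1]$ under Assumption 2.

**Theorem 1 (Informal main theorem).** *Fix $J$ and a small $\epsilon>0$, and let $d$ be large and $m\ge d^6$. In the example with ramps, $J+1$ networks reach error $\epsilon$ at radius $5J$. The smallest radius at which $J$ networks do so, and also the smallest at which one network does so, is*
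$$\min\big\{d^{\Theta(1/\epsilon^2)},\ m^{1/4}d^{\pm O(1)}\big\}.$$
*At large width, no problem with regular data and Lipschitz $h_k$ requires a worse exponent than $1/\epsilon^2$ to match a mixture of bounded radius.*

## 3 Main Results

We first pass from networks to a kernel ball, and from there to polynomials. We then show that a polynomial cannot move between two levels without taking intermediate values with noticeable probability. In the example, intermediate scores raise the loss without a matching gain in the constraints.

### 3.1 Local Linearization and the Kernel Ball

Let $\mathsf K(x,x')=x^\top x'\;\mathbb P_a(a^\top x>0,\ a^\top x'>0)$ be the neural tangent kernel on the feature set of Assumption 1. Let $\mathcal H$ be its reproducing kernel Hilbert space, and let $\mathcal B_R\subset\mathcal H$ be the ball of radius $R$. The next result is a uniform variant of the linearization in [5].

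**Proposition 1.** *Let $\mu$ satisfy Assumption 1, and let Assumption 2 hold. With probability at least $1-d^{-1/4}$ over the initialization:*

1. *$\|y(\theta^0;\cdot)\|_{L^2(\mu)}\le d^{-3/8}$;*
2. *for every $R\le D$, the sets $\{y(\theta;\cdot)-y(\theta^0;\cdot):\theta\in\Theta_R\}$ and $\mathcal B_R$ are within Hausdorff distance $(2A+2)/d$ in $L^1(\mu)$.*

*Proof.* See Appendix A.1. ∎

**Lemma 1.** *Let $f\in\mathcal H$.*

1. *$\sup|f|\le\|f\|_{\mathcal H}$, and $\|1\|_{\mathcal H}\le\sqrt6$.*
2. *$\|(e^\top u)f\|_{\mathcal H}\le5\|f\|_{\mathcal H}$ for every unit vector $e$.*
3. *If $u$ is uniform and $1\le n\le d^{1/4}$, some polynomial $p(u)$ of degree at most $n$ satisfies $\|f-p\|_{L^2}\le d^{-n/8}\|f\|_{\mathcal H}$.*

*Proof.* See Appendix A.2. ∎

### 3.2 Polynomials Take Intermediate Values

For $M\ge2$, define the 1-Lipschitz cost
$$\omega(s)=(2-|s|)_++(|s|-M)_+ .$$
It vanishes exactly on $[-M,-2]\cup[2,M]$.

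**Proposition 2.** *Let $G$ be a standard Gaussian vector of any dimension, and let $p$ be a polynomial of degree at most $n$, where $n\ge2$. Then, with $C$ depending only on $M$,*
$$\operatorname{Var}\big(\operatorname{clip}p(G)\big)\le C\Big(\sqrt n\;\mathbb E\,\omega(p(G))+\frac1{\sqrt n}\Big).$$

*Proof.* See Appendix A.3. ∎

On a line, a weighted Markov inequality forces a transition to take length about $n^{-1/2}$. In high dimension, the transitions may be spread over many directions and scales. We restrict $p$ to Gaussian lines of scale $a$, chosen in the direction in which $\operatorname{clip}p$ changes most. On these lines $p$ is close in $L^1$ to a polynomial of degree about $na$. This drop in degree lets us sum over scales without losing a logarithm.

### 3.3 Lower Bound for Shrinking below $J+1$ Networks

**Theorem 2.** *Consider either version of the example, under Assumption 2 with $D\ge25J^2$. There are $c,C$ depending only on $J$ such that, with probability at least $1-d^{-1/4}$:*

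1. *some mixture of $J+1$ networks in $\Theta_{5J}$ is feasible and has error at most $Cd^{-1/4}$;*
2. *every mixture of at most $J$ networks in $\Theta_D$ has error at least $c\,\epsilon_D$.*

*Proof.* See Appendix A.4. ∎

We add three comments.

(a) The value of the Lagrangian dual is at most the loss of any feasible mixture. Since $d^{-1/4}=o(\epsilon_D)$, the problem over $\Theta_D$ has duality gap $\Omega(\epsilon_D)$. Its Lagrangian therefore has no pure equilibrium, even as $m\to\infty$ and the class becomes convex.

(b) Part 2 covers all networks in the ball, so it applies to weight averaging, distillation and retraining. A method that starts at $\theta^0$ and takes steps of length at most one needs $d^{\Omega(1/\epsilon^2)}$ steps to reach a single network of small fixed error $\epsilon$, once $m$ is large enough.

(c) Our benchmark is the best mixture, which is the objective of the shrinking program in [5, Appendix A]. The convergence theorem of [5] compares instead with the best network satisfying the surrogate constraints. That network is itself feasible, so randomization is never necessary against that benchmark.

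### 3.4 A Matching Upper Bound for All Regular Data

For discontinuous $h_k$ we allow a margin $\gamma$. Let $r_k^\gamma$ be defined like $r_k$, with $h_k$ replaced by $h_k^\gamma(y,z)=\sup_{|y'-y|<\gamma}h_k(y',z)$.

**Theorem 3.** *Let $\mathcal D_0,\dots,\mathcal D_K$ satisfy Assumption 1, let Assumption 2 hold, and let $1\le R\le\sqrt D$. With probability at least $1-d^{-1/4}$, the following holds for every mixture $Q$ on $\Theta_R$, with $C$ depending only on $K$ and $A$.*

1. *If all $h_k$ are $L$-Lipschitz in $y$, some $\theta\in\Theta_D$ satisfies*
$$|r_k(\theta)-r_k(Q)|\le CLR\,\epsilon_D\qquad(0\le k\le K).$$
2. *Suppose $h_0$ is $L$-Lipschitz and $|h_k|\le1$ for $k\ge1$. Let $d^{-1/2}\le\gamma\le1$ and $\Gamma=\log(2R/\gamma)$. Then some $\theta\in\Theta_D$ satisfies*
$$r_0(\theta)\le r_0(Q)+CLR\,\Gamma\epsilon_D,\qquad r_k(\theta)\le r_k^\gamma(Q)+C\,\Gamma\epsilon_D\quad(k\ge1).$$

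*Proof.* See Appendix A.5. ∎

These bounds pass to the constraints because the $g_j$ are Lipschitz and nondecreasing. They also show that Theorem 2 is tight.

**Corollary 1.** *In the setting of Theorem 2, fix $1\le N\le J$. With ramps, the least error of a mixture of $N$ networks in $\Theta_D$ is $\Theta(\epsilon_D)$. With indicators, it lies between $c\,\epsilon_D$ and $C\epsilon_D\log(2/\epsilon_D)$.*

*Proof.* Both theorems hold on the event of Proposition 1. The lower bounds are Theorem 2. For the upper bounds, apply Theorem 3 with $R=5J$ to the mixture $Q_\gamma$ of (6) below, taking $\gamma=\epsilon_D$. ∎

### 3.5 Narrower Networks Avoid the Gap

**Proposition 3.** *Consider either version of the example, with $d^2\le m\le D^4/d^2$. With probability at least $1-Cd^{-1/4}$, some single network in $\Theta_D$ has error at most $Cd^{-1/4}$, where $C$ depends only on $J$.*

*Proof.* See Appendix A.6. ∎

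Thus the power $D^4$ in Assumption 2 cannot be lowered. For instance, fix $D=d$. The best single network has error $O(d^{-1/4})$ at width $d^2$, but error $\Omega(1)$ at every width from $d^9$ on.

## 4 Conclusion

In the overparameterized regime, the $J+1$ networks kept by the shrinking step of [5] cannot in general be reduced at any polynomial radius. Saving one network has the same worst-case cost as removing randomization altogether, namely radius $d^{\Theta(1/\epsilon^2)}$.

Several questions remain. We do not treat fixed $d$ with $D\to\infty$, and we have not optimized the dependence on $J$ and $K$. The logarithm for indicators in Corollary 1 may be removable. Our example also relies on a loss that measures the quality of scores, as in [5], and it does not cover problems in which the objective depends only on their signs.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let $\phi(x)=m^{-1/2}\big(b_i\mathbf 1\{(a_i^0)^\top x>0\}\,x\big)_{i\le m}$. Let $\hat S$ and $S$ be the integral operators on $L^2(\mu)$ with kernels $\phi(x)^\top\phi(x')$ and $\mathsf K$. Independence of the neurons and a Chernoff bound give
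$$\mathbb E\,y(\theta^0;x)^2=\frac1{2d},\qquad \mathbb E\|\hat S-S\|_{\rm HS}^2\le\frac1m,\qquad \mathbb P\big(\|a_i^0\|<\tfrac12\big)\le \mathrm e^{-d/4}.$$
By Markov's inequality, the following hold together except with probability $d^{-1/4}/2+2/d\le d^{-1/4}$:

- part 1 of the proposition;
- $\|\hat S-S\|\le\sqrt{d/m}$;
- at most $md\,\mathrm e^{-d/4}$ neurons have $\|a_i^0\|<1/2$.

Let $\theta\in\Theta_R$ and $\delta_i=a_i-a_i^0$. Linearizing each ReLU gives
$$\big|y(\theta;x)-y(\theta^0;x)-\phi(x)^\top(\theta-\theta^0)\big|\le\frac1{\sqrt m}\sum_i\|\delta_i\|\,\mathbf 1\big\{|(a_i^0)^\top x|\le\|\delta_i\|\big\}.$$
By Cauchy–Schwarz, neurons with $\|a_i^0\|<1/2$ contribute at most $D\sqrt d\,\mathrm e^{-d/8}\le1/d$. By Assumption 1, the others contribute at most $2A\sqrt d\,D^2/\sqrt m\le2A/d$ in $L^1(\mu)$.

By polar decomposition, a bounded operator $\Phi$ and the operator $(\Phi\Phi^*)^{1/2}$ map their unit balls onto the same set. Hence the linearized class and $\mathcal B_R$ are the images of the radius-$R$ ball of $L^2(\mu)$ under $\hat S^{1/2}$ and $S^{1/2}$. Operator monotonicity of the square root gives $\|\hat S^{1/2}-S^{1/2}\|\le\|\hat S-S\|^{1/2}$. The two images are therefore within $R(d/m)^{1/4}\le1/d$. ∎

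### A.2 Proof of Lemma 1

We use three standard facts about kernels [13].

- If $f(x)f(x')\preceq c^2\mathsf K$, then $\|f\|_{\mathcal H}\le c$.
- If $\psi(x)\psi(x')\mathsf K\preceq c^2\mathsf K$, then multiplication by $\psi$ has norm at most $c$ on $\mathcal H$.
- If $\mathsf K=\mathsf K_1+\mathsf K_2$, then each $f\in\mathcal H$ splits as $f_1+f_2$ with $\|f_1\|_{\mathcal H_1}^2+\|f_2\|_{\mathcal H_2}^2=\|f\|_{\mathcal H}^2$.

Put $t=u^\top u'$ and $s=x^\top x'=(1+t)/2$. Then
$$\mathsf K=\frac s4+\frac{s\arcsin s}{2\pi}=\frac s4+\sum_{j\ge0}w_js^{2j+2},\qquad w_0=\frac1{2\pi},\quad\frac{w_{j+1}}{w_j}=\frac{(2j+1)^2}{(2j+2)(2j+3)}\ge\frac16 .$$
So $\mathsf K$ is a power series in $t$ with nonnegative coefficients. Their sum is $1/2$ and the constant term is $1/6$. This proves part 1.

We have $t\preceq2s$ and $1\preceq2s$, hence $t\preceq4s^2$ by the Schur product theorem. Therefore
$$\frac{ts}4\preceq\pi w_0s^2,\qquad t\,w_js^{2j+2}\preceq24\,w_{j+1}s^{2j+4}.$$
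Summing gives $t\mathsf K\preceq24\mathsf K$. Since $(e^\top u)(e^\top u')\preceq t$, part 2 follows.

For part 3, split the series in $t$ after degree $n$, and write $f=p+f_2$ accordingly. Then $p$ is a polynomial of degree at most $n$, and the tail kernel is bounded by $|t|^n$. Bounding the norm of its integral operator by the Hilbert–Schmidt norm,
$$\|f_2\|_{L^2}^2\le(\mathbb E\,t^{2n})^{1/2}\|f\|_{\mathcal H}^2\le\Big(\frac{2n}{d-1}\Big)^{n/2}\|f\|_{\mathcal H}^2\le d^{-n/4}\|f\|_{\mathcal H}^2.\qquad∎$$

### A.3 Proof of Proposition 2

Constants here depend only on $M$. We use two classical inequalities.

- *Freud* [10]. A polynomial $q$ of degree at most $k$ satisfies $\sup_t|q'(t)|\mathrm e^{-t^2}\le C\sqrt k\,\sup_t|q(t)|\mathrm e^{-t^2}$.
- *Bernstein* [17]. A trigonometric polynomial $P$ of degree at most $n$ satisfies $\int_0^{2\pi}|P'|\le n\int_0^{2\pi}|P|$.

**Step 1: one dimension.** Let $Z$ be standard normal with density $\varphi$. Let $q$ have degree at most $k$, where $k\ge1$. We claim that
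$$\big(\mathbb E[Z\operatorname{clip}q(Z)]\big)^2\le C\delta,\qquad\text{where }\delta=\sqrt k\;\mathbb E\,\omega(q(Z)).\tag{1}$$
This is trivial if $\delta\ge1$ or $q$ is constant. So assume $q$ is not constant and $0<\delta<1$.

Fix $s\in\mathbb R$ and put $w(t)=\mathrm e^{-(t-s)^2}$. Let $|q|w$ attain its maximum $B$ at $t_0$. By Freud's inequality, $|q'|w\le C\sqrt kB$ everywhere. At the maximum we have $q'(t_0)=2(t_0-s)q(t_0)$, so $|t_0-s|\le C\sqrt k$.

On an interval of length $c/\sqrt k$ around $t_0$, the weight $w$ is therefore within a factor 2 of $w(t_0)$, and $|q'|\le C\sqrt k\,|q(t_0)|$. For small $c$, this gives $|q|w\ge B/4$ on that interval. Now $w\le1$ and $w(t)\le \mathrm e^{s^2}\mathrm e^{-t^2/2}$, so
$$\frac c{\sqrt k}\Big(\frac B4-M\Big)\le\int(|q|-M)_+\,w\,dt\le\sqrt{2\pi}\,\mathrm e^{s^2}\,\mathbb E\,\omega(q(Z)).$$
Thus $|q'(s)|\le C\sqrt kB\le C\sqrt k\,(1+\mathrm e^{s^2}\delta)$. In particular, $|q'|\le C\sqrt k$ on $[-s_0,s_0]$, where $s_0=\sqrt{\log(1/\delta)}$.

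Since $\omega\ge1$ on $[-1,1]$, we have $|(\operatorname{clip}q)'|\le|q'|\,\omega(q)$ almost everywhere. Integrate by parts on $[-s_0,s_0]$ and use $|\operatorname{clip}q|\le1$ for the boundary terms and tails:
$$\big|\mathbb E[Z\operatorname{clip}q(Z)]\big|\le4\varphi(s_0)+C\sqrt k\;\mathbb E\,\omega(q(Z))\le C\sqrt\delta .$$
This proves (1).

**Step 2: degree at scale $a$.** Let $\eta=\mathbb E\,\omega(p(G))$. We may assume $\eta\le1$, so that $\mathbb E|p(G)|\le M+1$. Let $U$ be an independent copy of $G$, and put
$$X_a=U\cos a+G\sin a,\qquad P(a)=p(X_a).$$
Then $P$ is a trigonometric polynomial of degree at most $n$, and its law is invariant under shifts of $a$. Taking expectations in Bernstein's inequality gives
$$\mathbb E|P^{(j)}(a)|\le(M+1)\,n^j\qquad\text{for all }a\text{ and }j.\tag{2}$$

For $0<a\le\pi/2$, let $k=\lceil \mathrm e^2na+\log n\rceil$ and $T_a=\sum_{j\le k}P^{(j)}(0)a^j/j!$. In $p(X_a)$, a monomial of degree $i$ in $G$ carries the factor $\sin^ia$. Hence $T_a$ has degree at most $k$ in $G$. By (2) and Taylor's formula with integral remainder,
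$$\mathbb E|P(a)-T_a|\le(M+1)\frac{(na)^{k+1}}{(k+1)!}\le(M+1)\,\mathrm e^{-k-1}\le\frac Cn.\tag{3}$$

**Step 3: restriction to a line.** Let $F=\operatorname{clip}p$ and $\psi_a(U)=\mathbb E[G\,F(X_a)\mid U]$. Choose a unit vector $e(U)$ in the direction of $\psi_a(U)$. Write $G=Ze(U)+G^\perp$, where $Z$ is standard normal and independent of $(U,G^\perp)$. For fixed $(U,G^\perp)$, $T_a$ is a polynomial of degree at most $k$ in $Z$. By Jensen and Cauchy–Schwarz, followed by (1) and (3),
$$\begin{aligned}\mathbb E\|\psi_a(U)\|^2&\le\mathbb E\big(\mathbb E_Z[ZF(X_a)]\big)^2\\&\le2\,\mathbb E\big(\mathbb E_Z[Z\operatorname{clip}T_a]\big)^2+2\,\mathbb E\big(F(X_a)-\operatorname{clip}T_a\big)^2\\&\le C\big(\sqrt{na}+\sqrt{\log n}\big)\Big(\eta+\frac1n\Big).\end{aligned}\tag{4}$$

**Step 4: summing over scales.** Let $F_j$ be the degree-$j$ Hermite component of $F$. Gaussian integration by parts gives $\psi_a(U)=\sin a\;\mathbb E[\nabla F(X_a)\mid U]$. Consequently
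$$\mathbb E\|\psi_a(U)\|^2=\sin^2a\sum_{j\ge1}j\cos^{2j-2}a\;\|F_j\|_{L^2}^2 .$$
Define
$$V(a)=\mathbb E\operatorname{Var}(F(X_a)\mid U)=\sum_{j\ge1}(1-\cos^{2j}a)\,\|F_j\|_{L^2}^2.$$
Then $V(\pi/2)=\operatorname{Var}F(G)$ and $V'(a)=2\cot a\;\mathbb E\|\psi_a(U)\|^2$. By (2), we also have
$$V(a)\le\mathbb E\big(F(X_a)-F(U)\big)^2\le2\,\mathbb E|P(a)-P(0)|\le Cna.$$
Use this at $a=n^{-2}$, and (4) for larger $a$:
$$\operatorname{Var}F(G)\le\frac Cn+C\Big(\eta+\frac1n\Big)\int_{n^{-2}}^{\pi/2}\frac{\sqrt{na}+\sqrt{\log n}}a\,da\le C\Big(\sqrt n\,\eta+\frac1{\sqrt n}\Big).\qquad∎$$

### A.4 Proof of Theorem 2

We work on the event of Proposition 1. In both versions, $\rho_k(y)\le h_k(y)\le\mathbf 1\{y\le v_k\}$.

**The pointwise Lagrangian.** Let $\lambda_k=\ell(v_k)-\ell(v_{k-1})$. Convexity and direct evaluation give $1\ge\lambda_k\ge\lambda_1>0.11$. Define
$$W(y)=\ell(y)-r^*+\sum_{k=1}^J\lambda_k\big(\rho_k(y)-\alpha_k\big).$$
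Summation by parts shows that $r^*+\sum_k\lambda_k\alpha_k=\ell(v_J)$. Hence $W(y)=\ell(y)-\ell(v_0)$ for $y\le v_0$, and $W(y)=\ell(y)-\ell(v_J)$ for $y\ge v_J$. On $[v_{k-1},v_k]$,
$$W(y)=\min\big\{\ell(y)-\ell(v_{k-1}),\ \ \ell(y)-\ell(v_k)+10\lambda_k(v_k-y)\big\}.$$
Recall that $\ell$ is 1-Lipschitz and $10\lambda_k>1$. So $W$ is continuous and nonnegative, vanishes exactly at $v_0,\dots,v_J$, and grows linearly at both ends.

Let $Y=y(\theta;x)$ with $\theta\sim Q$ independent of $x$. Then
$$0\le\mathbb E\,W(Y)\le(J+1)\operatorname{err}(Q).\tag{5}$$
Nonnegativity of $W$ also shows that every feasible randomized predictor has loss at least $r^*$.

**Part 1.** Let $d^{-1/4}\le\gamma\le1$. By Lemma 1, the constant $v_j+2\gamma$ has norm at most $\sqrt6(J+1)\le5J$. Proposition 1 gives $\theta_j\in\Theta_{5J}$ whose output is within $C/d$ in $L^1$ of $y(\theta^0;\cdot)+v_j+2\gamma$. By the Chebyshev and Markov inequalities, $y(\theta_j;x)>v_j+\gamma$ except with probability $Cd^{-1/4}$. Thus $r_k^\gamma(\theta_j)\le Cd^{-1/4}$ for $1\le k\le j$.

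The uniform mixture $Q_\gamma$ of $\theta_0,\dots,\theta_J$ therefore satisfies
$$r_0(Q_\gamma)\le r^*+C\gamma,\qquad r_k(Q_\gamma)\le r_k^\gamma(Q_\gamma)\le\alpha_k+Cd^{-1/4}.\tag{6}$$
Take $\gamma=d^{-1/4}$. Moving a fraction $O(d^{-1/4})$ of every weight to $\theta_J$ makes the mixture feasible, and changes its loss by $O(d^{-1/4})$.

**Part 2, step 1: every level is used.** Let $I_j=(v_j-\frac14,v_j+\frac14)$. We claim there is $\epsilon_0\in(0,1]$, depending only on $J$, with the following property. If a random variable $Y$ satisfies $\mathbb E\,\ell(Y)\le r^*+\epsilon_0$ and $\mathbb E\,\rho_k(Y)\le\alpha_k+\epsilon_0$ for all $k$, then
$$\mathbb P(Y\in I_j)\ge\frac1{2(J+1)}\qquad\text{for all }j.$$

Otherwise, take counterexamples with $\epsilon_0\to0$. Along them $\mathbb E\,W(Y)\to0$, so a subsequence of their laws converges weakly to a law $\nu$ on $\{v_0,\dots,v_J\}$. The limit satisfies $\int\ell\,d\nu\le r^*$ and $\int\rho_k\,d\nu\le\alpha_k$. All these are equalities, because $\int W\,d\nu=0$ and $\lambda_k>0$. Hence $\nu$ is uniform, which contradicts the portmanteau theorem for the open sets $I_j$.

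**Step 2: one network serves two levels.** Let $Q$ have at most $J$ atoms, all in $\Theta_D$, and let $\epsilon=\operatorname{err}(Q)$. Since $\epsilon_D\le1$, we may assume $\epsilon\le\epsilon_0$. Put $\beta=1/(2J(J+1))$.

For each of the $J+1$ levels, some atom $\theta$ satisfies $Q(\theta)\,\mathbb P(y(\theta;x)\in I_j)\ge\beta$. By the pigeonhole principle, one atom $\theta$ does so for two levels $j<j'$. Set
$$H(x)=8\big(y(\theta;x)-v_j-\tfrac12\big),\qquad M=8(J+1).$$
Then $\operatorname{clip}H$ takes each of the values $\pm1$ with probability at least $\beta$.

The function $y\mapsto\omega(8(y-v_j-\frac12))$ vanishes on every $I_i$ and grows linearly, so it is at most $CW(y)$. Using (5) and $Q(\theta)\ge\beta$, we obtain
$$\operatorname{Var}(\operatorname{clip}H)\ge4\beta^2,\qquad\mathbb E\,\omega(H)\le C\epsilon,\qquad\mathbb E|H|\le C.\tag{7}$$

**Step 3: passing to a Gaussian polynomial.** Let $n=\lceil n_0/\epsilon_D^2\rceil$, where $n_0\ge8$ will depend only on $J$. For large $d$ we have $n\le d^{1/4}$. Also $Dd^{-n/8}\le1/d$. By Proposition 1 and Lemma 1, some polynomial $p$ of degree at most $n$ satisfies
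$$\mathbb E|H-p(u)|\le Cd^{-3/8}.$$
In particular, $\mathbb E|p(u)|\le C$.

Write $u=G/\|G\|$ with $G$ standard Gaussian in $\mathbb R^{d-1}$. Then $\zeta=\|G\|/\sqrt{d-1}$ is independent of $u$. Let $p_i$ be the homogeneous parts of $p$, and define
$$\tilde p(G)=\sum_{i\le n}\zeta^{2\lfloor(n-i)/2\rfloor}\,p_i\big(G/\sqrt{d-1}\big).$$
This is a polynomial in $G$ of degree at most $n$. It equals $\zeta^np^{(1)}(u)+\zeta^{n-1}p^{(2)}(u)$, where $p^{(1)},p^{(2)}$ are the even and odd parts of $p$ in some order. By symmetry of $u$, each part has $L^1$ norm at most $\mathbb E|p(u)|$.

For $i\le n$ we have $|\zeta^i-1|\le n|\zeta-1|\max(1,\zeta^n)$. Moreover, $\mathbb E(\zeta-1)^2\le2/(d-1)$ and $\mathbb E\,\zeta^{2n}\le \mathrm e^{n^2/(d-1)}$. Cauchy–Schwarz gives $\mathbb E|\zeta^i-1|\le Cn/\sqrt d$. Altogether,
$$\mathbb E|H-\tilde p(G)|\le Cd^{-1/4}\le C/n.$$

Both $\operatorname{clip}$ and $\omega$ are Lipschitz, so Proposition 2 and (7) give
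$$4\beta^2\le C\big(\sqrt n\,\epsilon+n^{-1/2}\big),$$
with $C$ independent of $n_0$. Choose $n_0$ so that $Cn_0^{-1/2}\le2\beta^2$. Then $\epsilon\ge c/\sqrt n\ge c'\epsilon_D$. ∎

### A.5 Proof of Theorem 3

Let $\mu$ be the average of the $K+1$ feature distributions, and work on the event of Proposition 1 for $\mu$. Each feature distribution is at most $(K+1)\mu$, so it suffices to bound errors under $\mu$.

In part 1, set $\Gamma=1$. Let $n=\lfloor\log D/(4\log d)\rfloor$, so that $\epsilon_D^{-2}\le4n+5$. If $\Gamma>\sqrt n$, then $\Gamma\epsilon_D\ge c$. In that case $\theta^0$ works, since $|y(\theta';x)-y(\theta^0;x)|\le R$ for all $\theta'\in\Theta_R$. So assume $\Gamma\le\sqrt n$. Then $n\ge1$, $D\ge d^4$ and $n^{-1/2}\le3\epsilon_D$.

**Step 1: a scalar hash.** For a unit vector $e\in\mathbb R^{d-1}$, let $t(x)=\sqrt{d-1}\;e^\top u$. Averaging over uniform $e$ shows that some choice satisfies
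$$\mathbb E_\mu\,t^{2j}\le(2j)^j\qquad\text{for }j=n+1.\tag{8}$$
Fix this $e$. Assumption 1, applied in the direction $(e,-t_0/\sqrt{d-1})$, gives $\mu(|t-t_0|\le s)\le As$ for all $t_0$ and $s$. So $t$ has density at most $A$.

**Step 2: an exact splice with few cuts.** Let $\bar h_k=h_k^\gamma$ for $k\ge1$ in part 2, and $\bar h_k=h_k$ otherwise. By Carathéodory's theorem, we can replace $Q$ by a mixture of at most $K+2$ atoms $\theta_i$, with weights $Q_i>0$, that preserves the expectations of all $\bar h_k$. Consider the non-atomic signed measures on $\mathbb R$ given by
$$\nu_{ik}(E)=\mathbb E_{\mathcal D_k}\big[\bar h_k(y(\theta_i;x),z)\,\mathbf 1\{t(x)\in E\}\big].$$

Stromquist and Woodall [15] proved the following. Given $N$ finite non-atomic measures on a line and $\alpha\in[0,1]$, some union of at most $N$ intervals carries the fraction $\alpha$ of each measure.

Apply this to the positive and negative parts of all $\nu_{ik}$ with $\alpha=Q_1$. Apply it again to their restrictions to the remaining set with $\alpha=Q_2/(1-Q_1)$, and so on. This partitions $\mathbb R$ into sets $E_i$, with $O(K^3)$ cut points in total, such that $\nu_{ik}(E_i)=Q_i\,\nu_{ik}(\mathbb R)$. Hence the predictor
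$$y^\dagger(x)=\sum_i\mathbf 1\{t(x)\in E_i\}\,y(\theta_i;x)$$
has exactly the same expectations of all $\bar h_k$ as $Q$.

**Step 3: polynomial gates.** Let $\Omega=\sqrt n/8$, and let $\kappa\ge4$ be an even integer. Let $\psi$ be the probability density proportional to $\big(\sin(s/\kappa)/(s/\kappa)\big)^\kappa$. Its Fourier transform is supported in $[-1,1]$. The normalizing integral is at least 1, so $\int_{|s|\ge s_0}\psi\le3(\kappa/s_0)^{\kappa-1}$.

Put $\chi_i=\mathbf 1_{E_i}*\Omega\psi(\Omega\,\cdot)$. With $\Delta(t)$ the distance from $t$ to the nearest cut,
$$|\chi_i(t)-\mathbf 1_{E_i}(t)|\le\min\Big\{1,\ 3\Big(\frac\kappa{\Omega\Delta(t)}\Big)^{\kappa-1}\Big\}.\tag{9}$$

The function $\chi_i$ is bounded by 1 and has spectrum in $[-\Omega,\Omega]$. Bernstein's inequality for such functions [2] gives $|\chi_i^{(j)}|\le\Omega^j$. Let $q_i$ be its Taylor polynomial of degree $n$ at zero. By (8), with $j=n+1$,
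$$\mathbb E_\mu|\chi_i(t)-q_i(t)|\le\frac{\Omega^j(2j)^{j/2}}{j!}\le\Big(\frac{\sqrt2\,\mathrm e\,\Omega}{\sqrt j}\Big)^j\le2^{-n}.\tag{10}$$
By Lemma 1, multiplication by $q_i(t(x))$ has norm on $\mathcal H$ at most
$$\sum_{j\le n}\frac{(5\sqrt d\,\Omega)^j}{j!}\le \mathrm e^\Omega(5\sqrt d)^n\le d^n\le D^{1/4}.$$

**Step 4: one network.** Choose $f_i\in\mathcal B_R$ within $C/d$ of $y(\theta_i;\cdot)-y(\theta^0;\cdot)$ in $L^1(\mu)$, and put $f=\sum_iq_i(t)f_i$. Then $\|f\|_{\mathcal H}\le(K+2)D^{3/4}\le D$. So some $\theta\in\Theta_D$ has output within $C/d$ of $y(\theta^0;\cdot)+f$ in $L^1(\mu)$. Write
$$y(\theta;\cdot)-y^\dagger=\xi_1+\xi_2,\qquad\xi_1=\sum_i\big(\chi_i(t)-\mathbf 1_{E_i}(t)\big)f_i .$$
Since $|f_i|\le R$ and $t$ has bounded density, (9) and (10) give
$$\mathbb E_\mu|\xi_1|\le\frac{CR\kappa}{\sqrt n},\qquad\mathbb E_\mu|\xi_2|\le C\Big(R\,2^{-n}+\frac1d\Big).\tag{11}$$
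Taking $\kappa=4$ proves part 1.

For part 2, let $\kappa$ be the least even integer that is at least $\max\{4,\,1+\log(6(K+2)R/\gamma)\}$. Then $\kappa\le C\Gamma$, and (11) gives the bound on $r_0$.

By (9), $|\xi_1|\le\gamma/2$ whenever $\Delta(t)\ge \mathrm e\kappa/\Omega$. This condition fails with probability at most $C\Gamma/\sqrt n$. Since $R/\gamma\le \mathrm e^{\sqrt n}$ and $\gamma\ge d^{-1/2}$, Markov's inequality gives
$$\mu\big(|\xi_2|\ge\gamma/2\big)\le C\big(\mathrm e^{\sqrt n}2^{-n}+d^{-1/2}\big)\le C/\sqrt n .$$
Outside these two events, $|y(\theta;x)-y^\dagger(x)|<\gamma$, so $h_k(y(\theta;x),z)\le h_k^\gamma(y^\dagger(x),z)$. Taking expectations proves part 2. ∎

### A.6 Proof of Proposition 3

Let $\tau_k$ be the $\alpha_k$-quantile of $u_1$. Put $w=d^{-3/4}$ and $\gamma=d^{-1/4}$, and consider the staircase
$$f(x)=-(1-\gamma)+\sum_{k=1}^J\frac{\sigma(u_1-\tau_k+w)-\sigma(u_1-\tau_k)}w .$$
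The density of $u_1$ is $O(\sqrt d)$, so the sloped parts have total probability at most $Cd^{-1/4}$. Elsewhere, $f=v_j+\gamma$ when $u_1$ lies above exactly $j$ quantiles. Also $f\ge v_k+\gamma$ whenever $u_1\ge\tau_k$.

After adding a zero term, $f$ is a sum of $J+1$ terms $\sigma(q^\top x)$ and $J+1$ terms $-\sigma(q^\top x)$, all with $\|q\|\le4d^{3/4}$.

Let $N=\lceil\sqrt m\,d^{3/4}\rceil$. Since $m\ge d^2$, we have $(J+1)N\le m/4$. Except with probability $4/m$, each output sign occurs at least $m/4$ times. Using only the signs, assign $N$ neurons of the right sign to each term, and reset their weights to $q\sqrt m/N$. These neurons compute $f$ exactly.

The new weights have norm at most 4. So the expected squared displacement is at most $CN\le CD^2d^{-1/4}$, and the network lies in $\Theta_D$ except with probability $Cd^{-1/4}$.

Let $y_{\rm rest}$ be the output of the untouched neurons. Equally many neurons of each sign were reset, so the remaining signs still sum to $\sum_{i\le m}b_i$. Hence
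$$\mathbb E\big[y_{\rm rest}(x)^2\mid b\big]\le\frac1{2d}\Big(1+\frac{(\sum_ib_i)^2}m\Big).$$
The right side has mean $1/d$. By Markov's inequality, $\|y_{\rm rest}\|_{L^2}\le d^{-3/8}$ except with probability $d^{-1/4}$. On these events the network $f+y_{\rm rest}$ satisfies
$$r_0\le r^*+Cd^{-1/4},\qquad r_k\le\alpha_k+\mathbb P(|y_{\rm rest}|\ge\gamma)\le\alpha_k+d^{-1/4}.\qquad∎$$

## References

[1] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford and H. Wallach (2018). A reductions approach to fair classification. *ICML*.

[2] R. P. Boas (1954). *Entire Functions*. Academic Press.

[3] J. Bourgain (2002). On the distribution of the Fourier spectrum of Boolean functions. *Israel J. Math.* 131.

[4] L. F. O. Chamon, S. Paternain, M. Calvo-Fullana and A. Ribeiro (2023). Constrained learning with non-convex losses. *IEEE Trans. Inform. Theory* 69. arXiv:2103.05134.

[5] Y.-L. Chen, Z. Wang and M. Kolar (2020). Provably training overparameterized neural network classifiers with non-convex constraints. arXiv:2012.15274.

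[6] A. Cotter, M. Gupta and H. Narasimhan (2019). On making stochastic classifiers deterministic. *NeurIPS*.

[7] A. Cotter, H. Jiang, M. Gupta, S. Wang, T. Narayan, S. You and K. Sridharan (2019). Optimization with non-differentiable constraints with applications to fairness, recall, churn, and other goals. *J. Mach. Learn. Res.* 20.

[8] I. Diakonikolas, D. M. Kane, T. Pittas and N. Zarifis (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals. *COLT*. arXiv:2102.04401.

[9] A. Dvoretzky, A. Wald and J. Wolfowitz (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22.

[10] G. Freud (1977). On Markov–Bernstein-type inequalities and their applications. *J. Approx. Theory* 19.

[11] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.

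[12] G. Kindler, N. Kirshner and R. O'Donnell (2018). Gaussian noise sensitivity and Fourier tails. *Israel J. Math.* 225.

[13] V. I. Paulsen and M. Raghupathi (2016). *An Introduction to the Theory of Reproducing Kernel Hilbert Spaces*. Cambridge University Press.

[14] H. Rahimi, S. Pougkakiotis and D. Kalogerias (2026). Constrained learning with universally learnable concept classes. arXiv:2608.08414.

[15] W. Stromquist and D. R. Woodall (1985). Sets on which several measures agree. *J. Math. Anal. Appl.* 108.

[16] G. Yehudai and O. Shamir (2019). On the power and limitations of random features for understanding neural networks. *NeurIPS*.

[17] A. Zygmund (1959). *Trigonometric Series*, 2nd ed. Cambridge University Press.
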